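# Stay Positive And Pay For It: Sharp Rates For Turning Maximum Likelihood Sketch Estimators Into Feature Maps

Claude

*Autonomous unpublished manuscript*

## Abstract

When the norms of two vectors are known, the maximum likelihood estimator (MLE) and the optimal control variate estimator (CVE) of their inner product from a sketch of size $k$ have the same asymptotic variance. Neither is given as an inner product of features, which is the form that linear learners need. We prove that no feature map, linear or nonlinear, attains their mean squared error at all angles, and we find the optimal rate for two ways of closing the gap. If $m$ features may enter with a negative sign, the smallest relative excess error is $\Theta(\log^2m/m)$. If instead a bias of $B/\sqrt k$ is allowed, the smallest relative excess variance is $\Theta(\log^4B/B^2)$. The logarithms come from the complex poles of the control variate weight. Without either relaxation, the optimal loss factor for near-duplicate vectors is exactly $3/2$, and an explicit nonlinear map improves on the normalized random projection.

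## 1 INTRODUCTION

Known norms reduce the variance of inner product estimates from random projections (Li et al., 2006) and feature hashing (Verma et al., 2022). Kang et al. (2026) showed that the two usual ways of using them agree. The MLE and the CVE have the same asymptotic variance, and the MLE is a fixed point of the control variate (CV) update.

This fixed point is computed separately for each pair of vectors. Sketches, however, are often used as features (Weinberger et al., 2009). Each data point is mapped to one vector, and similarities are the inner products of these vectors. This raises two problems.

**Problem One:** Can a feature map be as accurate as the MLE?

**Problem Two:** If not, how far must we relax the requirements to come within a factor $1+\varepsilon$?

### 1.1 REVIEW OF INNER PRODUCT ESTIMATORS

Since norms are known, we take unit vectors $x,y\in\mathbb R^d$ with $\rho=\langle x,y\rangle$. Their Gaussian sketches are $v=R^Tx$ and $w=R^Ty$, where $R\in\mathbb R^{d\times k}$ has independent standard Normal entries. Write
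$$\hat v=v/\|v\|,\qquad r=\langle\hat v,\hat w\rangle,\qquad \alpha=\|v\|-\sqrt k,\qquad\beta=\|w\|-\sqrt k .$$

| Estimator | Limit of $k\times$ variance |
|---|---|
| Plain, $\langle v,w\rangle/k$ | $1+\rho^2$ |
| Normalized, $r$ | $(1-\rho^2)^2$ |
| MLE and optimal CVE | $\sigma^2(\rho):=(1-\rho^2)^2/(1+\rho^2)$ |

The optimal CV weight on each of $\|v\|^2/k$ and $\|w\|^2/k$ is $-\rho/(1+\rho^2)$. To first order, the MLE and the CVE therefore equal
$$r-q(\rho)\frac{\alpha+\beta}{\sqrt k},\qquad q(\rho)=\frac{\rho(1-\rho^2)}{1+\rho^2}=\rho-2\rho^3+2\rho^5-\cdots.\tag{1}$$

### 1.2 OUR CONTRIBUTIONS AND PAPER ORGANIZATION

**Contribution One:** We answer both problems, with upper and lower bounds that match up to constants.

**Theorem 1 (Informal Theorems 2 and 3).** *No feature map is as accurate as the MLE. To come within a factor $1+\varepsilon$ in mean squared error, $\Theta(\varepsilon^{-1}\log^2(1/\varepsilon))$ negatively signed features are necessary and sufficient. To come within this factor in variance with no negative features, a bias of $\Theta((k\varepsilon)^{-1/2}\log^2(1/\varepsilon))$ is necessary and sufficient.*

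The closest work we know compares particular estimators. Li and Slawski (2017), motivated partly by linear learning, compare simple estimators with the MLE for quantized projections. Li and Li (2023) analyze normalization for count-sketches. Neither gives a lower bound over all feature maps. Schoenberg's (1942) description of positive definite kernels on spheres underlies our argument. It does not by itself give an obstruction, because the limiting kernel $\rho$ is positive definite.

We borrow three other ideas. Sampling a monomial at random is due to Kar and Karnick (2012), who also note that negative coefficients lead to indefinite features. Comparing a trace with a Frobenius norm is the rank argument of Welch (1974) and Alon (2009). Lemma 5 uses classical stability estimates for analytic continuation (see Trefethen, 2020).

**Contribution Two:** We determine the exact loss of ordinary feature maps for near-duplicates, and at every angle when the bias is negligible (Theorem 4(a,b)).

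**Contribution Three:** We give a unit-norm feature map whose asymptotic error is below that of the normalized projection whenever $0<|\rho|<1$ (Theorem 4(c)).

Section 2 sets up the problem, Section 3 states the results, and Section 4 discusses them. Section 5 gives the constructions and Section 6 concludes. Proofs are in Appendix A.

## 2 BACKGROUND AND SETTING UP THE PROBLEM

**Definition 1.** Let $\Phi=(\Phi_+,\Phi_-)$ be a jointly measurable random map on the unit sphere of $\mathbb R^d$, with $\sup_x\mathbb E\|\Phi(x)\|^2<\infty$. Suppose $\Phi_+$ takes values in a separable Hilbert space and $\Phi_-$ has at most $m$ coordinates. Then
$$K(x,y)=\langle\Phi_+(x),\Phi_+(y)\rangle-\langle\Phi_-(x),\Phi_-(y)\rangle$$
is a *feature estimator of index $m$*. It has *size $k$* if either

- (a) $\Phi$ has at most $k$ coordinates, or
- (b) $\Phi(x)$ depends on $x$ only through $Sx$, for some random $k\times d$ matrix $S$.

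Index zero means an ordinary feature map. Condition (a) allows any nonlinear embedding. Condition (b) allows any post-processing of any linear sketch, including feature hashing. Our lower bounds hold under either condition, and our constructions satisfy both.

Applying a uniformly random rotation first does not increase the worst-case mean squared error at any $\rho$. We always do so. The law of $K(x,y)$, including its bias and variance, then depends only on $\rho$.

We consider sequences of estimators with $k\to\infty$ and $d/k\to\infty$, the regime of substantial compression.

**Definition 2.** A continuous function $\ell:[-1,1]\to\mathbb R$ is a *loss profile* of a sequence if
$$k\,\mathbb E(K-\rho)^2\le(\ell(\rho)+o(1))\,\sigma^2(\rho),$$
with $o(1)$ uniform in $\rho$. It is a *variance profile* if the same bound holds for $k\operatorname{Var}K$. The sequence has *bias level $B$* if $\limsup_k\sqrt k\,\sup_\rho|\mathbb EK-\rho|\le B$.

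We use the following uniform form of the delta method.

**Lemma 1.** *Let $\langle x,y\rangle=\rho_k\in(-1,1)$ converge to $\rho\in[-1,1]$. Let $X,Y,Z$ be independent standard Normal variables. In distribution and with all moments,*
$$\left(\frac{\sqrt k(r-\rho_k)}{1-\rho_k^2},\ \alpha+\beta,\ \frac{\alpha-\beta}{\sqrt{1-\rho_k^2}}\right)\longrightarrow\left(\frac{X+\rho Y}{\sqrt{1+\rho^2}},\ \sqrt{1+\rho^2}\,Y,\ Z\right).$$

Thus (1) has loss profile $1$. The normalized estimator has loss profile $1+\rho^2$ and bias level $0$.

Below, $c$ and $C$ denote positive absolute constants.

## 3 THE GAP BETWEEN FEATURE MAPS AND THE MLE

**Theorem 2.** *For $m\ge2$, let $1+\varepsilon_m$ be the infimum of $\max\ell$ over all loss profiles of sequences of index $m$. Then*
$$c\,\frac{\log^2m}{m}\le\varepsilon_m\le C\,\frac{\log^2m}{m}.$$

**Theorem 3.** *For $B\ge2$, let $1+\varepsilon'_B$ be the infimum of $\max\ell$ over all variance profiles of sequences of index $0$ and bias level $B$. Then*
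$$c\,\frac{\log^4B}{B^2}\le\varepsilon'_B\le C\,\frac{\log^4B}{B^2}.$$

**Theorem 4.** *Consider sequences of index $0$.*

- *(a) Every loss profile satisfies $\ell(\rho)\ge1+\rho^2/2$. The infimum of $\ell(1)$ is exactly $3/2$.*
- *(b) At bias level $0$, every loss profile satisfies $\ell(\rho)\ge1+\rho^2$. The normalized estimator attains this bound.*
- *(c) An explicit sequence has loss profile $1+\rho^2(11-\rho^2)/14$, whose maximum is $12/7$.*

In outline, an accurate feature map must be linear up to a remainder of squared norm $O(k^{-1/2})$. Given $\alpha$ and $\beta$, this remainder adds a power series in $\rho$ to the estimate. To come within $1+\varepsilon$ of the MLE, the series must reproduce the correction in (1) to accuracy $\sqrt\varepsilon$.

Since $q$ has poles at $\pm i$, the absolute coefficients of such a series sum to at least $c\log(1/\varepsilon)$. On the other hand, this sum is $O(1+\sqrt{m\varepsilon})$ in Theorem 2 and $O(1+(B\sqrt\varepsilon)^{1/2})$ in Theorem 3.

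## 4 DISCUSSION

**Observation 1:** The difficulty lies in serving all angles at once. The map $(\|v\|/\sqrt k)^\lambda\hat v$ with $\lambda=-(1-\rho_0^2)/(1+\rho_0^2)$ reproduces (1) at a chosen $\rho_0\in(-1,1)$. It has no loss profile, since it is not exact on duplicates.

**Observation 2:** Theorem 2 is not an artifact of $\sigma^2$ vanishing at $\pm1$. Its lower bound uses only the accuracy on a neighborhood of $[-1/2,1/2]$ and a bias of $O(k^{-1/2})$ near $\rho=1$.

**Observation 3:** In inner product search, negative features only require changing some signs in the query. Methods that need a positive semidefinite Gram matrix cannot do this, and Theorems 3 and 4 apply to them.

## 5 FINDING FEATURE MAPS VIA CV WEIGHTS

Both constructions start from a polynomial approximation of the CV weight. For $L\ge1$, define $p_j$ and $q_L$ by
$$\sum_jp_ju^j=\sum_{i=0}^{L-1}\frac{(1-u)^i}{2^{i+1}}=\frac{1-((1-u)/2)^L}{1+u},\qquad q_L(\rho)=(1-\rho^2)\sum_jp_j\rho^{2j+1}.$$
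The sign of $p_j$ is $(-1)^j$. Evaluating the polynomial at $u=-1$, and the fraction on $[0,1]$, gives
$$\sum_j|p_j|=L/2,\qquad|q(\rho)-q_L(\rho)|\le2^{-L}(1-\rho^2).\tag{2}$$

> **Algorithm 1: Signed Features via Control Variates**
>
> **Require:** Integers $L,M\ge1$. Independently for $i=1,\dots,M$, draw $j_i=j$ with probability $2|p_j|/L$. Draw independent standard Gaussian tensors $G_i,G_i'$ on $\mathbb R^k$, of orders $2j_i+1$ and $2$. All data vectors share these draws.
>
> **For each sketch $v$:** Compute $\xi_i=\langle G_i,\hat v^{\otimes(2j_i+1)}\rangle$ and $\zeta_i=\langle G_i',\hat v^{\otimes2}\rangle$. Store $\hat v$ and the numbers $\alpha^a\xi_i\zeta_i^b$ for $a\in\{0,1\}$ and $b\in\{0,1,2\}$.
>
> **Result:** With $\xi_i',\zeta_i'$ computed from $w$,
> $$K=r-\frac{\alpha+\beta}{\sqrt k}\,J,\qquad J=\frac L{4M}\sum_{i=1}^M(-1)^{j_i}\xi_i\xi_i'(\zeta_i-\zeta_i')^2 .$$

The kernel $J$ has rank at most $3M$, and $\alpha+\beta$ has one positive and one negative square. Hence $K$ has index $3M$.

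The second construction has index $0$. Fix Lipschitz, piecewise $C^1$ functions $f_n$ for finitely many odd $n\ge3$. Let $\alpha^*$ be $\alpha$ clipped to $[-k^{1/8},k^{1/8}]$, and put $P=k^{-1/2}\sum_nf_n(\alpha^*)^2$. For large $k$ we have $P\le1/2$, and we define
$$\Phi(x)=\Big(\sqrt{1-P}\,\hat v,\ \big(k^{-1/4}f_n(\alpha^*)\,\hat v^{\otimes n}\big)_n\Big).\tag{3}$$
The extra coordinates can restore length that normalization removed, in the spirit of the corrugations of Nash (1954).

To describe the error, let
$$\Psi(\rho;\alpha,\beta)=\frac12\sum_n\Big[(\rho-\rho^n)\big(f_n(\alpha)^2+f_n(\beta)^2\big)+\rho^n\big(f_n(\alpha)-f_n(\beta)\big)^2\Big].$$
Define
$$D_\rho=\frac{q(\rho)(\alpha+\beta)-\Psi(\rho;\alpha,\beta)}{1-\rho^2},\quad\text{evaluated at}\quad\alpha,\beta=\frac{\sqrt{1+\rho^2}\,Y\pm\sqrt{1-\rho^2}\,Z}{2}.$$
This extends continuously in $L^2$ to $\rho=\pm1$, with
$$D_1=\alpha-\frac12\sum_n\big[(n-1)f_n(\alpha)^2+f_n'(\alpha)^2Z^2\big],\qquad\alpha=Y/\sqrt2.\tag{4}$$

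**Lemma 2.** *The map (3) has loss profile $1+(1+\rho^2)\mathbb ED_\rho^2$ and variance profile $1+(1+\rho^2)\operatorname{Var}D_\rho$. Its bias is $(1-\rho^2)(\mathbb ED_\rho+o(1))/\sqrt k$, uniformly in $\rho$. The same holds for a version with only $k$ coordinates.*

Theorem 4(c) uses the single function $f_3(\alpha)=(1+\alpha)/\sqrt7$.

## 6 CONCLUSION AND FUTURE WORK

The accuracy shared by the MLE and the CVE cannot be built into an ordinary feature map. It can be approached with negative features, or in variance with added bias. In both cases the poles of the CV weight determine the logarithms in the optimal rate.

**Limitations:** Our results concern the leading order in $k$, with $m$ and $B$ fixed. We have run no experiments, and the constants in Theorems 2 and 3 do not match.

**Future Work:** Theorem 4 places the minimax loss at index $0$ in $[3/2,12/7]$. We do not know its exact value, nor the optimal rate when $m$ and $B$ are both large.

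## A PROOFS

### A.1 PRELIMINARY LEMMAS

**Proof of Lemma 1.** Write $\rho$ for $\rho_k$ and put $\bar\rho=\sqrt{1-\rho^2}$. Then $w=\rho v+\bar\rho u$, with $u$ standard Normal and independent of $v$. Let $(a,b,s)=(\|v\|^2,\|u\|^2,\langle v,u\rangle)/k$. The coordinates of $\sqrt k(a-1,b-1,s)$ converge to independent Normal variables with variances $2,2,1$.

Computing $r/\sqrt{1-r^2}$ gives
$$\operatorname{artanh}r=\operatorname{arsinh}(\lambda\rho/\bar\rho+\delta),\qquad(\lambda,\delta)=(a,s)/\sqrt{ab-s^2}.$$
As a function of $(\lambda,\delta)$, the right side has gradient $(\rho,\bar\rho)$ at $(1,0)$. Its second derivatives are bounded near that point, uniformly in $\rho$. Also,
$$\frac{\alpha-\beta}{\bar\rho}=\frac{k(\bar\rho(a-b)-2\rho s)}{\|v\|+\|w\|}.$$
Up to $o_P(1)$, the three variables in the lemma are therefore $\sqrt k$ times
$$\frac{\rho(a-b)}2+\bar\rho s,\qquad\frac{(1+\rho^2)(a-1)+\bar\rho^2(b-1)}2+\rho\bar\rho s,\qquad\frac{\bar\rho(a-b)}2-\rho s .$$
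Their limiting variances are $1$, $1+\rho^2$ and $1$. The first two have covariance $\rho$, and the third is uncorrelated with both. This proves convergence in distribution.

For moments, note that
$$|\operatorname{artanh}r-\operatorname{artanh}\rho|\le t:=|\log\lambda|+2\log(1+|\delta|),$$
so $|r-\rho|\le\bar\rho^2te^{2t}$. Since $ka$ and $k(b-s^2/a)$ are chi-squared with $k$ and $k-1$ degrees of freedom, each moment of $\sqrt k\,te^{2t}$ stays bounded as $k\to\infty$. The same holds for $\alpha$ and $\beta$, and for $(\alpha-\beta)/\bar\rho$ by its displayed formula. ∎

We call a set $\{|\alpha|,|\beta|\le T\}$ a *window*.

**Lemma 3.** *Fix $|\rho|<1$. Uniformly on each window, the density of $(\alpha,\beta)$ converges to the density of its Normal limit, and*
$$\mathbb E[\sqrt k(r-\rho)\mid\alpha,\beta]=q(\rho)(\alpha+\beta)+o(1),\qquad k\operatorname{Var}(r\mid\alpha,\beta)=\sigma^2(\rho)+o(1).$$

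**Proof.** The pair $(\|v\|^2,\|w\|^2)$ is a sum of $k$ i.i.d. vectors with finite nonsingular covariance. Their characteristic function at $t\in\mathbb R^2$ has modulus at most $(1+4(1-\rho^2)\|t\|^2)^{-1/4}$, so it has an integrable power. Under these conditions the densities of the normalized sums converge uniformly (Bhattacharya and Ranga Rao, 1976, Theorem 19.1). A change of variables gives the first claim.

Given $\alpha$ and $\beta$, the log-density of $r$ is, up to a constant,
$$\frac{\rho\|v\|\|w\|}{1-\rho^2}\,r+\frac{k-3}2\log(1-r^2).$$
Its mode $r_*$ satisfies
$$\frac{r_*}{1-r_*^2}=\frac\rho{1-\rho^2}\Big(1+\frac{\alpha+\beta}{\sqrt k}+O(k^{-1})\Big).$$
The derivative of $r/(1-r^2)$ is $1/\sigma^2(r)$, so $r_*=\rho+q(\rho)(\alpha+\beta)/\sqrt k+O(k^{-1})$.

The log-density has second derivative $-(k-3)/\sigma^2(r)\le-(k-3)$. Hence the density of $\sqrt k(r-r_*)$ at $t$, divided by its value at $0$, converges to $e^{-t^2/(2\sigma^2(\rho))}$ and is at most $e^{-t^2/4}$ for $k\ge6$. Dominated convergence finishes the proof. ∎

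**Lemma 4.** *Let $G_l$ be the Gegenbauer polynomial of degree $l$ for $S^{k-1}$, normalized by $G_l(1)=1$. For all $l\ge0$, $|r|\le1$ and $|\rho|<1$,*
$$|G_l(r)-\rho^l|\le\frac{|r-\rho|+(k-1)^{-1/2}}{1-|\rho|}.$$

**Proof.** Laplace's formula (Atkinson and Han, 2012, Chapter 2) states that $G_l(r)=\mathbb Ez^l$, where $z=r+i\sqrt{1-r^2}\,U$ and $U$ is a coordinate of a uniform point of $S^{k-2}$. Since $|z|\le1$, we have $|z^l-\rho^l|\le|z-\rho|/(1-|\rho|)$. Finally, $\mathbb EU^2=1/(k-1)$. ∎

**Lemma 5.** *Let $f(z)=\kappa q(z)+\sum_{n\ge0}\gamma_nz^n$, where $2\le\kappa\le4$ and $\sum|\gamma_n|\le\tau$ for some $\tau\ge1$. If $|f|\le s$ on $[-1/2,1/2]$, then $\log(1/s)\le C\tau$.*

**Proof.** We may assume $s<1$. Put $\delta=1/(20\tau)$ and $h=\delta f/9$. On $|z|\le1-\delta$ we have $|q|\le2/\delta$, so $|h|\le1$. At $z_0=i(1-2\delta)$ we have $|q|\ge0.4/\delta$, so $|h(z_0)|\ge(0.8-0.05)/9=1/12$.

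Consider the disc $|z|<3/4$ slit along $[-1/2,1/2]$. The two-constants theorem (Ransford, 1995, Section 4.3) gives $|h(z)|\le s^{\omega(z)}$, where $\omega$ is the harmonic measure of the slit. Hence $|h|\le s^c$ on $|z|\le1/4$.

Hadamard's three circles theorem, with radii $1/4$, $1-2\delta$ and $1-\delta$, now gives
$$\frac1{12}\le|h(z_0)|\le s^{c\lambda},\qquad\lambda=\frac{\log((1-\delta)/(1-2\delta))}{\log(4(1-\delta))}\ge\frac\delta2 .$$
Taking logarithms proves the claim. ∎

### A.2 PROOFS OF THE UPPER BOUNDS

Both constructions are exact at $\rho=\pm1$. By compactness, uniformity in $\rho$ follows once we treat every convergent sequence $\rho_k\to\rho$ with $|\rho_k|<1$.

**Upper bound in Theorem 2.** Given the sketches, $\xi_i,\xi_i'$ are standard Normal with correlation $r^{2j_i+1}$. Independently, $\zeta_i-\zeta_i'$ is centered Normal with variance $2(1-r^2)$. Hence
$$\mathbb E[J\mid v,w]=q_L(r),\qquad\operatorname{Var}(J\mid v,w)\le\frac{9L^2(1-r^2)^2}{4M}.$$
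By Lemma 1 and (2),
$$\limsup_k\frac{k\,\mathbb E(K-\rho_k)^2}{(1-\rho_k^2)^2}\le\frac1{1+\rho^2}+(1+\rho^2)\Big(4^{-L}+\frac{9L^2}{4M}\Big).$$
So $1+4^{1-L}+9L^2/M$ is a loss profile. For $m\ge3$, take $M=\lfloor m/3\rfloor$ and $L=\lceil\log_2m\rceil$. Starting from a sketch of size $k-6M$ gives $k$ coordinates in total and the same profile. For $m=2$, use $r$. ∎

**Proof of Lemma 2.** Let $P'$ be the value of $P$ for $y$. The identity $ab=(a^2+b^2-(a-b)^2)/2$ gives
$$K=r-\frac{\Psi(r;\alpha^*,\beta^*)}{\sqrt k}-\frac r2\big(\sqrt{1-P}-\sqrt{1-P'}\big)^2 .$$
The last term is $O((1+|\alpha|+|\beta|)^2(\alpha-\beta)^2/k)$. By Lemma 1, it tends to zero in every $L^p$ after multiplication by $\sqrt k/(1-\rho_k^2)$.

Next, $|r-r^n|\le n(1-r^2)$ and $|r^2-\rho_k^2|\le2|r-\rho_k|$. Since the $f_n$ are Lipschitz, $\Psi/(1-\rho_k^2)$ is bounded by a fixed polynomial in the three variables of Lemma 1. Clipping is inactive with probability tending to one. The continuous mapping theorem therefore gives
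$$\frac{\sqrt k(K-\rho_k)}{1-\rho_k^2}\longrightarrow\frac X{\sqrt{1+\rho^2}}+D_\rho$$
with all moments. The three formulas follow because $X$ is independent of $D_\rho$.

To reduce the dimension, replace each $\hat v^{\otimes n}$ by its normalized image under an independent Gaussian projection to $\lceil\sqrt k\rceil$ coordinates. Lemma 1, applied given the sketches, shows that this changes $r^n$ by $o(1)(1-r^{2n})$ in conditional $L^2$. The limit and its first two moments are unchanged. The map now has $k+O(\sqrt k)$ coordinates, and we shorten the original sketch accordingly. ∎

**Upper bound in Theorem 3.** For bounded $B$, use $r$. Otherwise put $L=\lceil\log_2B\rceil$ and $b=B/(2L)$. By (2), we can write $q_L(\rho)=\sum_na_n(\rho-\rho^n)$ over odd $n\ge3$, with $\sum|a_n|\le L$.

Let $h(\alpha)$ be $\alpha$ clipped to $[-b/4,b/4]$, and take
$$f_n(\alpha)=\sqrt{|a_n|b+2a_nh(\alpha)} .$$
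Then $(f_n')^2\le2|a_n|/b$, and so
$$\Psi=b\sum_n|a_n|(\rho-\rho^n)+q_L(\rho)\big(h(\alpha)+h(\beta)\big)+E,\qquad|E|\le\frac{L(\alpha-\beta)^2}b .$$
The first term is not random, and $|\alpha-h(\alpha)|\le4\alpha^2/b$. Apart from the contribution of that first term, $D_\rho$ therefore has $L^2$ norm at most $C(2^{-L}+L/b)\le CL^2/B$.

By Lemma 2, $1+CL^4/B^2$ is a variance profile. The bias level is at most $bL+CL^2/B$, which is at most $B$ for large $B$. ∎

**Upper bounds in Theorem 4.** For (a), use the single function $f_n(\alpha)=\sqrt{2(\max(\alpha,0)+\delta)/(n-1)}$. Let $n\to\infty$ and then $\delta\to0$. By (4), $D_1\to\min(\alpha,0)$ in $L^2$. This limit has second moment $1/4$, so $\ell(1)\to3/2$.

For (c), take $f_3(\alpha)=(1+\alpha)/\sqrt7$ and write $t=1+\rho^2$. Substitution gives
$$D_\rho=\rho\left[\frac{1-t/7}{\sqrt t}\,Y-\frac17-\frac{t(Y^2+Z^2)}{28}\right].$$
Therefore
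$$t\,\mathbb ED_\rho^2=\rho^2\left[\Big(1-\frac t7\Big)^2+\frac{t+t^2+t^3/2}{49}\right].$$
The last bracket is convex in $t$. It equals $11/14$ at $t=1$ and $10/14$ at $t=2$, so it is at most $(11-\rho^2)/14$. ∎

### A.3 THE STRUCTURE OF AN ACCURATE FEATURE MAP

We treat two cases together.

- **Case I:** the sequence has index $m$ and loss profile $\ell$.
- **Case II:** the sequence has index $0$, bias level $B$ and variance profile $\ell$.

**Gaussian inputs.** Let $g,g'$ be standard Normal vectors in $\mathbb R^d$ with correlation $\rho$, independent of $\Phi$. From now on, $K$ is evaluated at their directions, and $F(g)=\Phi(g/\|g\|)$.

For each realization of $\Phi$, the kernel $K$ defines a trace class operator on Gaussian $L^2$ with at most $m$ negative eigenvalues. Replace the coordinates of $F=(F_+,F_-)$ by its orthonormal eigenfunctions, scaled by the square roots of the absolute eigenvalues. This changes $K$ only on a null set and does not increase $\mathbb E\|F\|^2$.

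Let $e_j^\pm$ be the expected squared norm of the degree $j$ Hermite component of $F_\pm$. Mehler's formula gives
$$\mu(\rho):=\mathbb EK=\sum_{j\ge0}(e_j^+-e_j^-)\rho^j,$$
and the series extends $\mu$ continuously to $[-1,1]$.

Put $c_k(\rho)=\rho$ in Case I and $c_k(\rho)=\mu(\rho)$ in Case II. We claim that, for fixed $|\rho|<1$,
$$\limsup_kk\,\mathbb E(K-c_k(\rho))^2\le\ell(\rho)\sigma^2(\rho).\tag{5}$$
By Lemma 1, the cosine $r_d$ of $g$ and $g'$ satisfies $\mathbb E(r_d-\rho)^2=O(1/d)=o(1/k)$, uniformly in $\rho$. Conditioning on $g,g'$ proves (5) in Case I.

In Case II we must also bound the variance of $\mathbb E[K\mid g,g']$. This kernel is positive semidefinite and rotation invariant, with trace $\mu(1)=O(1)$. It is therefore a combination of the Gegenbauer polynomials of $S^{d-1}$ at $r_d$, with nonnegative weights summing to $\mu(1)$. By Lemma 4 its variance is $O(1/d)$, which proves (5).

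Next, define
$$\eta_k=\sqrt k\max_{\rho\in\{0,1/2,1\}}|\mu(\rho)-\rho|,\qquad\eta=\limsup_k\eta_k .$$
Bias level $B$ implies $\eta\le B$. In Case I, for each large $k$, we have $K\to\pm1$ in $L^2$ as $\rho\to\pm1$, because $\sigma^2(\pm1)=0$. So in that case $\mu(\pm1)=\pm1$, and (5) gives $\eta\le\sqrt{\max\ell}$.

**The role of the size.** For each realization, there is a $k$-dimensional subspace $U\subset\mathbb R^d$ such that the linear Hermite component of $F$ depends only on the projection of $g$ onto $U$. Under condition (a), this holds because there are at most $k$ coordinates. Under (b), take $U$ to contain the row space of $S$, so that $F$ is invariant under negating the component of $g$ in $U^\perp$. The property passes to the eigenfunctions, which lie in the closed span of the original coordinates.

Write $F=F^{\rm lin}+\psi$, where $F^{\rm lin}$ is the linear component of $F_+$. Put
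$$n_-=\sum_je_j^-,\qquad\mathcal M=\mathbb E\|\psi\|^2=n_-+\sum_{j\ne1}e_j^+ .$$

**Lemma 6.** *We have $e_1^+\to1$ and $\limsup_k\sqrt k\,\mathcal M\le9\eta+3\sqrt{m(\ell(0)-1)}$. The last term is absent at index $0$.*

**Proof.** We have $\mu(0)=e_0^+-e_0^-$ and
$$\mu(0)+\mu(1)-2\mu(1/2)=\sum_{j\ge2}(1-2^{1-j})(e_j^+-e_j^-).$$
The left side is at most $4\eta_k/\sqrt k$, and the weights lie in $[1/2,1]$. Together with the value of $\mu(1)$, these identities give
$$\mathcal M\le9\eta_k/\sqrt k+3n_-,\qquad|e_1^+-1|\le\eta_k/\sqrt k+\mathcal M .$$
This settles index $0$.

Now let $m>0$ and $\rho=0$. Then $\mathbb EK^2$ is the expected sum of the squared eigenvalues. The positive part of the operator, compressed to the $k$-dimensional space of linear functions on $U$, has expected trace $e_1^+$. The negative part has rank at most $m$ and expected trace $n_-$. By Cauchy–Schwarz, Jensen's inequality and (5),
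$$\frac{(e_1^+)^2}k+\frac{n_-^2}m\le\frac{\ell(0)+o(1)}k .$$
First, this gives $n_-=O(k^{-1/2})$, and hence $e_1^+\to1$. Using it again gives $\limsup kn_-^2\le m(\ell(0)-1)$. ∎

**Conditioning on the norms.** Choose coordinates so that $U=\mathbb R^k$, and write $g=(v,z)$ and $g'=(w,z')$. By rotation invariance, these coordinates are still independent of $\Phi$. The pair $(v,w)$ has the law of two Gaussian sketches, and we define $r,\alpha,\beta$ from it as before.

For $\theta\in S^{k-1}$, let $F_\alpha(\theta,z)=F((\sqrt k+\alpha)\theta,z)$. Decompose $F_\alpha=\sum_{l,j}F_\alpha^{l,j}$ by spherical harmonic degree $l$ in $\theta$ and Hermite degree $j$ in $z$. Put $F_\alpha^n=\sum_{l+j=n}F_\alpha^{l,j}$.

Norms of these objects include averaging over $\theta$, $z$ and $\Phi$. We write $[\cdot,\cdot]$ for the corresponding signed inner product, so that $|[a,b]|\le\|a\|\|b\|$.

Let $u(\alpha)=\|\psi_\alpha\|$, so that $\mathbb Eu(\alpha)^2=\mathcal M$. The linear part lies in the $(1,0)$ component, with squared norm $e_1^+(1+\alpha/\sqrt k)^2$. In particular,
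$$\sum_{(l,j)\ne(1,0)}\|F_\alpha^{l,j}\|^2\le u(\alpha)^2.\tag{6}$$
The next lemma shows that the excess over the MLE variance controls
$$\Gamma(\rho;\alpha,\beta)=q(\rho)(\alpha+\beta)+\sqrt k\Big(\sum_n\rho^n[F_\alpha^n,F_\beta^n]-c_k(\rho)\Big).$$

**Lemma 7.** *Fix $|\rho|<1$ and a window $W$. There are nonnegative random variables $X_k,\delta_k$ such that $|\Gamma|\le X_k+\delta_k$ on $W$, with*
$$\limsup_k\mathbb EX_k^2\le(\ell(\rho)-1)\sigma^2(\rho),\qquad\mathbb E[\delta_k\mathbf 1_W]\to0 .$$

**Proof.** Given $(\alpha,\beta,r)$, the pair $(\hat v,\hat w)$ is uniform among pairs with inner product $r$. The pair $(z,z')$ is independent of it and has correlation $\rho$. The Funk–Hecke and Mehler formulas give
$$\mathbb E[K\mid\alpha,\beta,r]=\sum_{l,j}G_l(r)\rho^j[F_\alpha^{l,j},F_\beta^{l,j}].$$
Subtracting $(r-\rho)+\sum_n\rho^n[F_\alpha^n,F_\beta^n]$ leaves
$$(r-\rho)\big([F_\alpha^{1,0},F_\beta^{1,0}]-1\big)+\sum_{(l,j)\ne(1,0)}(G_l(r)-\rho^l)\rho^j[F_\alpha^{l,j},F_\beta^{l,j}].$$
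Multiply this remainder by $\sqrt k$. By (6) and Lemmas 3, 4 and 6, its $L^2$ norm given $(\alpha,\beta)\in W$ is
$$o(1)+O\big(u(\alpha)+u(\beta)+u(\alpha)u(\beta)\big).$$
The expectation of this bound tends to zero, since $\mathcal M\to0$.

Let $S_k^2=k\,\mathbb E[(K-c_k(\rho))^2\mid\alpha,\beta]$. Jensen's inequality, the triangle inequality and Lemma 3 give
$$S_k\ge\sqrt{\sigma^2+\Gamma^2}-\delta_k'\quad\text{on }W,$$
where $\delta_k'\ge0$ and $\mathbb E[\delta_k'\mathbf 1_W]\to0$. This holds for every window, and $(\alpha,\beta)$ is tight. Hence $\mathbb E(\sigma^2-S_k^2)_+\to0$.

By (5), the variable $X_k=(S_k^2-\sigma^2)_+^{1/2}$ then has the required second moment. On $W$ we have $\Gamma^2\le(S_k+\delta_k')^2-\sigma^2$, so we may take $\delta_k=\delta_k'+\sqrt{2S_k\delta_k'}$. Its expectation on $W$ tends to zero by Cauchy–Schwarz. ∎

### A.4 PROOFS OF THE LOWER BOUNDS

**A step common to Theorems 2 and 3.** Suppose $\ell\equiv1+\varepsilon$ with $0<\varepsilon\le1$. By Lemma 7, on every window,
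$$\limsup_k\mathbb E[|\Gamma|\mathbf 1_W]\le\sqrt\varepsilon\,\sigma(\rho).\tag{7}$$

Let $\nu$ and $\nu'$ be the laws of $\alpha$ conditioned on $[1,2]$ and on $[-2,-1]$, and put $\Delta=\nu-\nu'$. For a signed measure $\lambda$, write $F_\lambda^n=\int F_\alpha^n\,d\lambda(\alpha)$. Since $\Delta$ has total mass zero,
$$\iint\Gamma\,d\Delta(\alpha)\,d\nu(\beta)=\kappa q(\rho)+\sum_n\gamma_n\rho^n,\tag{8}$$
where $\kappa=\int\alpha\,d\Delta\in[2,4]$ and $\gamma_n=\sqrt k\,[F_\Delta^n,F_\nu^n]$. These coefficients do not depend on $\rho$.

For $|\rho|\le1/2$ and large $k$, Lemma 3 shows that $(\nu+\nu')\otimes\nu$ is at most $C$ times the law of $(\alpha,\beta)$. By (7), the absolute value of (8) is at most $C\sqrt\varepsilon+o(1)$.

For $n\ne1$, put $A_n=\sqrt k\|F_\nu^n\|^2$ and $V_n=\sqrt k\|F_\Delta^n\|^2$. Then $|\gamma_n|\le\sqrt{A_nV_n}$. Both conditioning events have probability at least $c$, so (6) gives
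$$\sum_{n\ne1}(A_n+V_n)\le C\sqrt k\,\mathcal M.\tag{9}$$
This is bounded by Lemma 6. Evaluating (8) at $\rho=1/2$ shows that $\gamma_1$ is bounded too.

Pass to a subsequence along which $\kappa$ and all $\gamma_n,A_n,V_n$ converge, and keep the same names for the limits. The limit of (8) is at most $C\sqrt\varepsilon$ in absolute value on $[-1/2,1/2]$. Evaluating it at $1/2$ gives $|\gamma_1|\le C(1+\sum_{n\ne1}|\gamma_n|)$. Lemma 5 now yields
$$\log(1/\varepsilon)\le C\Big(1+\Big(\sum_{n\ne1}A_n\Big)^{1/2}\Big(\sum_{n\ne1}V_n\Big)^{1/2}\Big).\tag{10}$$

**Lower bound in Theorem 2.** Here $\eta\le\sqrt2$. Lemma 6, (9) and (10) give
$$\log(1/\varepsilon)\le C(1+\sqrt{m\varepsilon}).$$
Suppose that $\varepsilon=c_0\log^2m/m$ were attainable. Since $\log m-2\log\log m\ge\frac14\log m$, we would have
$$\log(1/c_0)+\tfrac14\log m\le C+C\sqrt{c_0}\log m .$$
This is false for a small enough absolute constant $c_0$. Any constant above a profile is again a profile, so smaller values of $\varepsilon$ are excluded too. ∎

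**Lower bound in Theorem 3.** Lemma 6 and (9) give $\sum A_n\le CB$. We show that $\sum V_n\le C\sqrt\varepsilon$, using pairs that are nearly duplicates.

Fix an integer $N\ge2$ and let $\rho=\sqrt{1-N^{-2}}$, so that $\sigma(\rho)\le N^{-2}$. Cut $[-2,2]$ into $4N$ intervals of length $1/N$, and let $\nu_i$ be the law of $\alpha$ conditioned on the $i$th interval.

In the Normal limit, $\alpha-\beta$ has variance $N^{-2}$ and is independent of $\alpha+\beta$. The limiting density is therefore at least $cN$ where $|\alpha|,|\beta|\le2$ and $|\alpha-\beta|\le2/N$. For large $k$, the density of $\nu_i\otimes\nu_j$ is at most $CN^2$. By Lemma 3, whenever $|i-j|\le1$, this measure is at most $CN$ times the law of $(\alpha,\beta)$.

Since the index is $0$, every signed measure $\lambda$ of total mass zero satisfies
$$\iint\Gamma\,d\lambda\,d\lambda=\sqrt k\sum_n\rho^n\|F_\lambda^n\|^2=:|\lambda|_\rho^2,$$
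and $|\cdot|_\rho$ is a seminorm. Each cell is used at most twice in the following sum, so (7) gives
$$\sum_i|\nu_i-\nu_{i+1}|_\rho^2\le CN\,\mathbb E[|\Gamma|\mathbf 1_W]\le C\sqrt\varepsilon/N+o(1).$$
By the triangle inequality and Cauchy–Schwarz, $|\nu_i-\nu_j|_\rho^2\le C\sqrt\varepsilon+o(1)$ for all $i,j$.

The measure $\Delta$ is a convex combination of such differences. In the limit we obtain $\sum_{n\ne1}\rho^nV_n\le C\sqrt\varepsilon$. The constant does not depend on $N$, so letting $N\to\infty$ gives $\sum V_n\le C\sqrt\varepsilon$.

Now (10) becomes
$$\log(1/\varepsilon)\le C\big(1+(B\sqrt\varepsilon)^{1/2}\big).$$
For $\varepsilon=c_0\log^4B/B^2$, this would give $\log(1/c_0)+\frac12\log B\le C+Cc_0^{1/4}\log B$. That is false for a small enough $c_0$. ∎

**Lower bounds in Theorem 4.** We are in Case I with index $0$. As $\rho\to1$, $K$ converges in $L^1$ both to $1$ and to $\|F(g)\|^2$. Hence $\|F_\alpha\|=1$ for almost every $\alpha$. Also $\mu(1)+\mu(-1)=0$, so all even Hermite components vanish. Thus $F$ is odd, and $F_\alpha^n=0$ for even $n$.

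(a) For $0<\rho<1$,
$$\sum_n\rho^n[F_\alpha^n,F_\beta^n]\le\rho\sum_n\|F_\alpha^n\|\|F_\beta^n\|\le\rho,$$
so $\Gamma\le q(\rho)(\alpha+\beta)$. Since $\Gamma$ is odd in $\rho$, for either sign of $\rho$ we get
$$|\Gamma|\ge H:=|q(\rho)|\,|\min(\alpha+\beta,0)|\,\mathbf 1_W .$$
The variable $H$ is bounded, so Lemma 7 gives $\mathbb EH^2\le\mathbb E[HX_k]+o(1)$. Apply Cauchy–Schwarz, let $k\to\infty$, and then enlarge the window. This yields
$$(\ell(\rho)-1)\sigma^2(\rho)\ge\tfrac12q(\rho)^2(1+\rho^2)=\tfrac12\rho^2\sigma^2(\rho).$$
Continuity extends the bound on $\ell$ to $\rho=\pm1$.

(b) At bias level $0$, Lemma 6 gives $\sqrt k\,\mathcal M\to0$. Since $\|F_\alpha\|=\|F_\beta\|=1$,
$$\sum_n\rho^n[F_\alpha^n,F_\beta^n]-\rho=-\frac\rho2\|F_\alpha-F_\beta\|^2+\sum_{n\ne1}(\rho^n-\rho)[F_\alpha^n,F_\beta^n].$$
By (6) and the form of the linear part, the absolute value of this expression is at most
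$$C\big((\alpha-\beta)^2/k+u(\alpha)^2+u(\beta)^2\big).$$
Therefore $\Gamma-q(\rho)(\alpha+\beta)\to0$ in $L^1$. Repeating the argument of (a) with $H=|q(\rho)(\alpha+\beta)|\mathbf 1_W$ removes the factor $1/2$ and gives $\ell(\rho)\ge1+\rho^2$. ∎
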